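# A Short Convergence Proof for Adaptive Hessian Estimation and Extremum Localization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the convergence theorem of Demircioglu, Fadakar and Fidan for locating the stationary extremum of a quadratic field with an agent moving in a compact domain. The gradient estimator converges exponentially, uniformly in the initial time, if and only if its regressor is persistently exciting. The same holds with projection onto a convex set that contains the true parameter in its interior. The proof rests on differentiating one scalar function and completing a square. The same calculation gives robustness to bounded drift of the extremum. An example shows that the "only if" part is false without uniformity in the initial time, which the original statement leaves implicit.

## I. Introduction

A mobile agent that measures the intensity of a quadratic signal field can locate its source by identifying the coefficients of the field. In [1], Demircioglu, Fadakar and Fidan do this with a gradient adaptive law. Their main theorem says that exponential convergence, with or without parameter projection, is equivalent to persistent excitation (PE). Its proof quotes the equivalence from [2] and the properties of projection from [3].

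In [2], the work is done by uniform complete observability and its invariance under output injection. The simplest proof of sufficiency known to us is the direct one of [4, Theorem 2.16]. Both sufficiency arguments are reproduced in [5, Section 3.1]. The direct proof integrates the energy identity over an excitation window and compares the moving error with its initial value. It bounds the displacement by the arc length, bounds the arc length by the prediction error, and combines these bounds through the triangle and Cauchy–Schwarz inequalities for integrals. The converse, projection and disturbances require further arguments.

In [6], the PE condition is instead built into a strict Lyapunov function, and in [7] a strict Lyapunov function accommodating projection is given. Worst-case rates are studied in [8], and convergence without PE in [9].

In this paper, the chain of integral estimates is replaced by one pointwise inequality for the function

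$$V=\|\text{error}\|^2+c\,\|\text{displacement since the start of the window}\|^2,$$

where $c$ is an explicit nonincreasing scalar. The decrease of $c$ absorbs the displacement, so the sufficiency proof never has to estimate it. No transition matrix, observability theory, matrix-valued Lyapunov weight or arc-length bound appears. Projection and the filter transient are covered by the same inequality, and the displacement term alone gives the converse.

The equivalence itself is classical, and no better rate is claimed. Comparing the error with its value at the start of a window is taken from the direct proof [4]. Tracking the squared distance to an arbitrary comparison point is familiar from worst-case analyses of gradient descent [10]. A decreasing weight on the squared distance from the last sample is used in sampled-data stability theory [11]. The contribution here is the choice of weight that turns these ideas into a proof of the PE theorem, which we have not seen elsewhere.

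Sections II and III recall the problem and the scheme. Section IV contains the proofs for stationary and drifting extrema. Section V gives the example, and Section VI concludes.

## II. The Extremum Localization Problem

An agent follows a continuous trajectory $y(t)$, $t\ge0$, in a compact set $\mathbb D\subset\mathbb R^m$ and measures

$$F(y)=c_1-\tfrac12(y-x)^TH(y-x). \tag{1}$$

The constant $c_1$, the symmetric positive definite matrix $H$ and the extremum location $x$ are unknown. Vector norms are Euclidean, and matrix norms are the induced ones.

*Problem 1:* Determine when the estimator of [1], driven by $y(t)$ and $F(y(t))$, identifies $H$ and $Hx$ exponentially fast.

## III. The Adaptive Hessian Estimation and Localization Scheme

Let $n=m(m+3)/2$ and define the vectors in $\mathbb R^n$

$$\theta^*=[H_{11},H_{12},\dots,H_{1m},H_{22},\dots,H_{mm},\,x^TH]^T,$$

$$\Psi(y)=[-\tfrac12y_1^2,-y_1y_2,\dots,-y_1y_m,-\tfrac12y_2^2,\dots,-\tfrac12y_m^2,\,y^T]^T.$$

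For a fixed $a>0$, the filters of [1] produce $z=W[F(y)]$ and $\phi=W[\Psi(y)]$, where

$$W[f](t)=f(t)-a\int_0^te^{-a(t-s)}f(s)\,ds. \tag{2}$$

In particular, $\|\phi\|\le M:=2\max_{\mathbb D}\|\Psi\|$.

**Lemma 1.** If $x$ is constant, then with $d_0=c_1-\frac12x^THx$,

$$z(t)=\phi(t)^T\theta^*+d_0e^{-at}. \tag{3}$$

*Proof:* Expanding (1) gives $F(y)=\Psi(y)^T\theta^*+d_0$. The map $W$ is linear and $W[1]=e^{-at}$. ∎

Let $\gamma>0$ and let $S\subseteq\mathbb R^n$ be convex. Both adaptive laws of [1] have the form

$$\dot{\hat\theta}=\gamma\phi\,(z-\phi^T\hat\theta)-\nu,\qquad \hat\theta\in S,\qquad \nu^T(\hat\theta-w)\ge0\ \text{ for all }w\in S. \tag{4}$$

A solution is a locally absolutely continuous $\hat\theta$ that satisfies (4) almost everywhere for some $\nu(t)$.

The base law is the case $S=\mathbb R^n$, $\nu=0$. Parameter projection [3] subtracts an outward normal vector at the boundary of $S$, and the last condition in (4) is the definition of such a vector. In [1], $S$ is described by requiring the Hessian estimate to be strictly diagonally dominant with positive diagonal. The true $H$ is assumed to satisfy these strict inequalities, so $\theta^*$ is interior both to this convex set and to its closure. Either may be used below, as may any compact convex subset with $\theta^*$ in its interior.

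*Remark 1:* Theorem 1 of [1] is stated for the error equations obtained by dropping the last term of (3). We allow $d_0$ to be any real constant, which covers both those equations and the implemented estimator.

## IV. Stability and Convergence

### A. Stationary Extremum Localization

The following lemma says that, up to a disturbance term, the estimate cannot move without excitation, and that excitation forces the error to shrink.

**Lemma 2.** Let $\hat\theta$ solve (4) on $[t,t']$ and fix $\theta\in S$. Put $\tilde\theta=\hat\theta-\theta$, $v=\tilde\theta(t)$, $d=z-\phi^T\theta$, and

$$E=\gamma\int_t^{t'}(\phi^Tv)^2d\tau,\qquad B=\gamma\int_t^{t'}\|\phi\|^2d\tau,\qquad N=\gamma\int_t^{t'}d^2\,d\tau.$$

Then

$$\|\tilde\theta(t')-v\|^2\le E+N, \tag{5}$$

$$\|\tilde\theta(t')\|^2\le\|v\|^2-\frac{E}{2(1+2B)^2}+N. \tag{6}$$

*Proof:* Write $u=\tilde\theta-v$, $p=\phi^T\tilde\theta$, $q=\phi^Tu$ and $r=p-d$. Then $p-q=\phi^Tv$ and $\dot{\hat\theta}=-\gamma r\phi-\nu$. Taking $w=\theta$ and $w=\hat\theta(t)$ in (4) gives

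$$\frac{d}{d\tau}\|\tilde\theta\|^2\le-2\gamma rp,\qquad \frac{d}{d\tau}\|u\|^2\le-2\gamma rq.$$

Since $-2rq\le\frac12(r-q)^2\le(\phi^Tv)^2+d^2$, the second inequality integrates to (5).

For (6), let

$$V=\|\tilde\theta\|^2+c\,\|u\|^2,\qquad c(\tau)=\Big(1+2\gamma\int_t^\tau\|\phi\|^2ds\Big)^{-1}.$$

Using $\dot c=-2\gamma c^2\|\phi\|^2$, $|q|\le\|\phi\|\|u\|$ and $0<c\le1$, we get

$$
\begin{aligned}
\dot V/\gamma&\le-2rp-2crq-2c^2q^2\\
&=d^2-p^2-c^2q^2-(r+cq)^2\\
&\le d^2-\tfrac12c^2(p-q)^2.
\end{aligned}
$$

Integrate, noting that $c\ge(1+2B)^{-1}$, $V(t)=\|v\|^2$ and $V(t')\ge\|\tilde\theta(t')\|^2$. ∎

**Theorem 1.** Let $\theta^*$ be a constant in the interior of the convex set $S$. Let $\phi$ be as in Section III, let (3) hold, and put $\tilde\theta=\hat\theta-\theta^*$. There exist $\rho_1,\rho_2,\lambda>0$ such that every solution of (4), from any initial time $t_0\ge0$, satisfies

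$$\|\tilde\theta(t)\|\le\big(\rho_1\|\tilde\theta(t_0)\|+\rho_2\big)e^{-\lambda(t-t_0)}\qquad(t\ge t_0) \tag{7}$$

if and only if there exist $\alpha_1,\alpha_2,T>0$ such that

$$\alpha_1I\le\int_t^{t+T}\phi\phi^Td\tau\le\alpha_2I\qquad\text{for all }t\ge0. \tag{8}$$

The "if" part needs only $\theta^*\in S$.

*Proof:* We use Lemma 2 with $\theta=\theta^*$. On any interval starting at $t$, we have $N\le N_0e^{-2at}$, where $N_0=\gamma d_0^2/(2a)$.

*Sufficiency.* On a window of length $T$, (8) gives $E\ge\gamma\alpha_1\|v\|^2$ and, by taking traces, $B\le\gamma n\alpha_2$. Set

$$\kappa=\frac{\gamma\alpha_1}{2(1+2\gamma n\alpha_2)^2}\in(0,1),\qquad \sigma=\max\{1-\kappa/2,\;e^{-2aT}\}\in(\tfrac12,1). \tag{9}$$

With $t_k=t_0+kT$, inequality (6) yields

$$\|\tilde\theta(t_{k+1})\|^2\le(1-\kappa)\|\tilde\theta(t_k)\|^2+N_0\sigma^k.$$

By induction, $\|\tilde\theta(t_k)\|^2\le C\sigma^k$, where $C=\|\tilde\theta(t_0)\|^2+2N_0/\kappa$. For $t\in[t_k,t_{k+1}]$, applying (6) on $[t_k,t]$ gives

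$$\|\tilde\theta(t)\|^2\le(C+N_0)\sigma^k\le4C\sigma^{(t-t_0)/T}.$$

Thus (7) holds with $\rho_1=2$, any $\rho_2>\sqrt{8N_0/\kappa}$, and $\lambda=-\ln\sigma/(2T)$.

*Necessity.* Choose $\delta>0$ so that $S$ contains the ball of radius $2\delta$ about $\theta^*$. Choose $T_0>0$ so that

$$(\rho_1\delta+\rho_2)e^{-\lambda T_0}\le\delta/2,\qquad N_0e^{-2aT_0}\le\delta^2/8.$$

Given $t\ge T_0$ and $\|v\|=\delta$, solve the base law, a linear equation, from $\hat\theta(t)=\theta^*+v$. By (6) for the base law, $\|\tilde\theta\|^2\le9\delta^2/8$ from then on. This solution therefore stays in $S$ and solves (4) with $\nu=0$.

By (7), $\|\tilde\theta(t+T_0)-v\|\ge\delta/2$, so (5) gives $E\ge\delta^2/8$ on $[t,t+T_0]$. As the direction of $v$ is arbitrary,

$$\int_t^{t+T_0}\phi\phi^Td\tau\ge\frac1{8\gamma}I\qquad(t\ge T_0).$$

Every interval of length $2T_0$ in $[0,\infty)$ contains such a window. Hence (8) holds with $T=2T_0$, $\alpha_1=1/(8\gamma)$ and $\alpha_2=TM^2$. ∎

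*Remark 2:* The bound in [1] is printed with $t_0=0$ and with $\|\theta^*\|$ in place of $\|\tilde\theta(0)\|$. For a given initial estimate, that form follows from (7) and $\|\tilde\theta(0)\|\le\|\theta^*\|+\|\hat\theta(0)\|$. The converse in [1] rests on the exponential stability notion of [2], which is uniform in $t_0$, as in (7). If the bound is required only for $t_0=0$, the converse is false, as Section V shows.

*Remark 3:* Let $\hat H$ and $\hat\theta_x$ be the estimates of $H$ and $Hx$ contained in $\hat\theta$. Under (7), $\hat H\to H$, so $\hat H^{-1}$ exists and is bounded for large $t$. The location estimate $\hat x=\hat H^{-1}\hat\theta_x$ then satisfies

$$\hat x-x=\hat H^{-1}\big[(\hat\theta_x-Hx)-(\hat H-H)x\big]=O(e^{-\lambda t}).$$

### B. Drift in Extremum Location

Lemma 2 also gives the drift bound of [1], with no assumption on the agent's velocity or acceleration. Here $x$, and hence $\theta^*$, depends on time, while $H$ and $c_1$ are fixed.

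**Assumption 1.** For all $t,s\ge0$, we have $\theta^*(t)\in S$, $\|y(t)\|\le M_y$, $\|x(t)\|\le M_x$ and $\|x(t)-x(s)\|\le\epsilon|t-s|$.

**Theorem 2.** Suppose that Assumption 1 and (8) hold. Let $L=\|H\|(M_x+M_y)$ and let $\kappa$ be as in (9). Then every solution of (4) on $[0,\infty)$ satisfies

$$\limsup_{t\to\infty}\|\hat\theta(t)-\theta^*(t)\|\le\frac{2K}{\kappa}\,\epsilon,\qquad K=\sqrt{\gamma T}\,L\Big(2T+\frac1a\Big)+\|H\|T.$$

*Proof:* Fix $t$ and apply Lemma 2 on $[t,t+T]$ with $\theta=\theta^*(t)$. Let $g(s)$ be the measurement at time $s$ minus the value it would have with the source at $x(t)$. By (1), $|g(s)|\le L\epsilon|s-t|$. Lemma 1 and linearity give

$$d(\tau)=\big(c_1-\tfrac12x(t)^THx(t)\big)e^{-a\tau}+W[g](\tau).$$

For $\tau\in[t,t+T]$ and $0\le s\le\tau$, we have $|s-t|\le T+(\tau-s)$. Hence (2) yields

$$|d(\tau)|\le\bar d\,e^{-at}+L\epsilon\,(2T+1/a),\qquad \bar d=|c_1|+\tfrac12\|H\|M_x^2.$$

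Put $h(t)=\|\hat\theta(t)-\theta^*(t)\|$. Taking square roots in (6) and using $\|\theta^*(t+T)-\theta^*(t)\|\le\|H\|T\epsilon$, we obtain

$$h(t+T)\le(1-\kappa/2)\,h(t)+K\epsilon+\sqrt{\gamma T}\,\bar d\,e^{-at}.$$

Since $h$ is bounded on $[0,T]$, this recursion shows that it is bounded on $[0,\infty)$. Taking the upper limit on both sides proves the claim. ∎

## V. An Example on Uniformity in the Initial Time

Convergence without PE is known for general regressors [9]. The following example shows that exponential convergence from time zero occurs without PE for the regressor of Section III. It is not used in the proofs above.

**Proposition 1.** Suppose that $\mathbb D$ contains a ball, $\theta^*\in S$ is constant, and (3) holds with $d_0=0$. There is a smooth trajectory $y$ for which (8) fails, although for some $\rho,\lambda>0$ every solution of (4) starting at time $0$ satisfies $\|\tilde\theta(t)\|\le\rho\|\tilde\theta(0)\|e^{-\lambda t}$.

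*Proof:* The functions $1,\Psi_1,\dots,\Psi_n$ are linearly independent on the ball, and hence on some $n+1$ of its points. Take a smooth loop $y^\circ(s)$, $0\le s\le1$, in the ball that passes through these points and is constant near its endpoints. Then $v^T\Psi(y^\circ)$ is nonconstant for every $v\ne0$. On $[j,j+1]$, $j=0,1,\dots$, let the agent run this loop if $\lfloor\sqrt j\rfloor$ is even, and rest at its base point otherwise.

By (2), $\dot\phi+a\phi=\frac{d}{dt}\Psi(y)$. During a loop, therefore,

$$\phi(j+s)=\phi^\circ(s)+e^{-as}\phi(j),$$

where $\dot\phi^\circ+a\phi^\circ=\frac{d}{ds}\Psi(y^\circ)$ and $\phi^\circ(0)=0$. If $v^T\phi^\circ+\beta e^{-as}$ vanishes identically, applying $\frac{d}{ds}+a$ shows that $v^T\Psi(y^\circ)$ is constant. Then $v=0$, and so $\beta=0$. The quadratic form

$$(v,\beta)\mapsto\int_0^1(v^T\phi^\circ+\beta e^{-as})^2ds$$

is thus positive definite. Taking $\beta=v^T\phi(j)$ gives $\int_j^{j+1}\phi\phi^Td\tau\ge\alpha I$ on every loop, with $\alpha>0$ independent of $j$.

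By (6) with $N=0$, the norm of the error never increases. Since $B\le\gamma M^2$ on each loop, every loop multiplies this norm by at most a fixed factor below $1$. The loop indices have density $1/2$, which gives the exponential bound.

During a rest, $\dot\phi=-a\phi$, so the integral of $\|\phi\|^2$ over the whole rest is at most $M^2/(2a)$. Condition (8) would make this integral at least $\alpha_1\lfloor\ell/T\rfloor$ for a rest of length $\ell$. The rests are arbitrarily long, so (8) fails. ∎

## VI. Conclusion

For an agent in a compact domain and a true parameter interior to the constraint set, uniform exponential convergence of the scheme of [1] is equivalent to PE. Both directions follow from the derivatives of two squared distances: to the true parameter, and to the estimate at the start of a window. Giving the second distance a decreasing weight reduces sufficiency to completing a square. The resulting inequality covers the base law, projection, the filter transient and bounded drift.
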